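# The Price of Node Failures for Batch L-BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed quasi-Newton method can either wait for unresponsive nodes or proceed without them. If each of $B$ nodes fails with probability $p$ in every round, waiting multiplies the number of rounds by about $\log B/\log(1/p)$. This paper asks whether a method that does not wait can keep the speed of batch L-BFGS. We show that in general it cannot. On quadratics with few distinct eigenvalues, no gradient-based method improves on waiting, even in the leading constant. This holds at constant accuracy, with polynomial dimension and condition number. We also show that waiting is unnecessary when the large eigenvalues are few *counted with multiplicity*, using a quasi-Newton update built on the overlaps of all pairs of batches.

## 1 Introduction

Large training sets are usually divided among computational nodes, some of which fail to return their gradients on time. The multi-batch L-BFGS method of Berahas, Nocedal and Takáč [5, 6] ignores these nodes and measures curvature on the overlap of consecutive batches. It needs no special synchronization, and in experiments it is rather insensitive to the failure probability. Its analysis, however, does not say how much of the speed of batch L-BFGS is retained.

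That speed is best understood for quadratic objectives, such as those of ridge regression,

$$
\min_{w\in\mathbb R^d}F(w)=\frac\sigma2\|w\|^2+\sum_{j=1}^Bf_j(w),\qquad \nabla^2f_j=A_j\succeq0, \tag{1}
$$

where $\sigma>0$ and node $j$ holds $f_j$. Let $A=\sum_jA_j$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma I+A$, and set $\kappa_t=\lambda_{t+1}/\sigma$. With exact line searches, batch L-BFGS generates the conjugate gradient (CG) iterates [20]. It therefore has two properties that the condition number does not capture:

- it terminates in $m$ iterations if there are $m$ distinct eigenvalues;
- for every $t$, it reaches relative accuracy $\varepsilon$ in $t+O(\sqrt{\kappa_t}\log(2/\varepsilon))$ iterations [3].

We ask which of these properties can be kept without waiting for failed nodes.

**Fault-Tolerant Methods.** For guarantees that involve only the condition number, waiting is unnecessary, since accelerated rates can be obtained from random subsets of the nodes [1, 12]. Richardson and Chebyshev iterations with stragglers are analyzed in [16]. Adaptivity to the spectrum is more delicate. CG with a varying preconditioner can be as slow as steepest descent [17], and Anderson acceleration has been observed to slow down asynchronous Jacobi iteration [10]. Coded methods [15] store redundant data, and the Kaczmarz methods of [11] exploit large eigenvalues after a randomized preprocessing of the data. The near-optimality of synchronous SGD is studied in [4].

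Lower bounds are commonly obtained by dividing a chain of coupled variables among the nodes [2, 19]. This forces waiting if the problem is chosen after the failures are known. Under random failures, however, a fixed chain advances by one link every $1/(1-p)$ rounds. A nearly logarithmic overhead is known for general protocols on noisy networks [7], but those tasks are not convex. In (1) a typical node carries only a fraction $1/B$ of the curvature, so the last node to respond would seem to matter little.

**Contributions.** We show that finite termination cannot be kept, even approximately, without waiting. There is a single distribution of problems on which, for every method and every failure pattern, waiting for all nodes $m$ times is essentially optimal. Under independent failures, the optimal number of rounds is asymptotically $m\log B/\log(1/p)$. To our knowledge, no earlier lower bound for (1) shows a multiplicative cost of independent failures that grows with $B$. We complement this with a method that keeps the second property at the cost of a factor $1/(1-p)$, independently of $B$.

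## 2 Quasi-Newton Methods with Node Failures

The data are assigned to the nodes once. The master knows $\sigma$ and all $f_j(0)$ and $\nabla f_j(0)$. In round $k=0,1,\dots$ only the nodes in $S_k\subseteq\{1,\dots,B\}$ respond, and we call $(S_k)$ the *failure pattern*. We write $w^\star$ for the minimizer and $F^\star=F(w^\star)$. Arithmetic is exact.

**Waiting.** Divide the rounds into consecutive *sweeps*, each of which ends as soon as every node has responded during it. By repeating one request throughout a sweep, the master obtains an exact product with $A$, and hence one iteration of batch L-BFGS. A problem with $m$ distinct eigenvalues is thus solved in $m$ sweeps.

**Updating with All Overlaps.** In [5], the gradient difference is restricted to $S_k\cap S_{k+1}$. We instead sum gradient differences over the whole batch, and restrict only the *inner products* to overlaps. Given displacements $s_k^j$, define

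$$
y_k^j=\nabla f_j(s_k^j)-\nabla f_j(0),\qquad y_k=\sum_{j\in S_k}y_k^j,\qquad \Gamma_{ik}=\sum_{j\in S_i\cap S_k}(s_i^j)^Ty_k^j. \tag{2}
$$

### 2.1 Specification of the Method

Let $Y$ have columns $y_0,\dots,y_{k-1}$, let $\Gamma$ be the corresponding symmetric matrix, and let $g=\nabla F(0)$. The $k$-th iterate is

$$
w_k=-H_kg,\qquad H_k=(\sigma I+Y\Gamma^{-1}Y^T)^{-1}.
$$

Algorithm 1 evaluates it by the Woodbury formula.

> **Algorithm 1** (All-Overlaps Quasi-Newton)
>
> **Input:** $\sigma$ and $g$. Start with $Y$ and $\Gamma$ empty. For $k=0,1,2,\dots$
>
> 1. Compute $c=-(\sigma\Gamma+Y^TY)^{-1}Y^Tg$ and $w_k=-(g+Yc)/\sigma$.
> 2. Request from node $j$ its gradient at $s_k^j=w_k-\sum_{i<k:\,j\in S_i}c_is_i^j$.
> 3. Extend $Y$ and $\Gamma$ by (2). If $\Gamma_{kk}=0$, discard the new entries and omit the index $k$ from later sums.

There is no step length to choose. Without failures, $H_k^{-1}$ is the compact SR1 matrix [8].

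In the *node-wise* variant, each responding node is treated as a batch of its own and contributes a separate column. This is a partitioned quasi-Newton method [14], related to [18].

### 2.2 Sample Generation

By *independent failures* we mean that each node fails in each round with probability $p\in(0,1)$, independently of everything else. Both theorems below are more general. The lower bound holds for every pattern, and the upper bound allows correlated and history-dependent failures.

## 3 Convergence Analysis

In this section we consider the two properties of batch L-BFGS in turn. Proofs are given in Appendix A.

### 3.1 Few Distinct Eigenvalues

The lower bound applies under the following assumptions.

**Assumptions A.**

1. *In each round the method chooses up to $B$ trial points, as arbitrary and possibly randomized functions of its initial information and the earlier responses.*
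2. *Every responding node returns its function value and gradient at all these points.*
3. *The failure pattern is independent of the problem and of the randomness of the method. The method may know the pattern in advance.*

The output after $K$ rounds is counted as a trial point of round $K$. These assumptions cover Algorithm 1, variance-reduced gradient methods, and multi-batch L-BFGS with preallocated data. We begin by recording the cost of waiting.

**Lemma 3.1.** *Under independent failures, the expected length of a sweep is at most $1+(1+\log B)/\log(1/p)$. The probability that $r$ sweeps are completed in $K$ rounds is at most $p^{-K}B^{-r}$.*

Our main result shows that sweeps cannot be avoided.

**Theorem 3.2.** *Let $B,r,n,K$ be positive integers and $\delta\in(0,1)$. There is a random problem (1), of dimension polynomial in $B,r,n,K$ and $1/\delta$, whose Hessian has at most $r+2n$ distinct eigenvalues and condition number at most*

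$$
10^5(Kn)^3(36B)^{r/(2n)},
$$

*with the following property. Take any method satisfying Assumptions A, and any pattern that completes fewer than $r$ sweeps in its first $K$ rounds. With probability at least $1-\delta$, every trial point $w$ of rounds $0,\dots,K$ satisfies*

$$
F(w)-F^\star>\tfrac18\,[F(0)-F^\star]. \tag{3}
$$

The distribution of the problem depends on neither the method nor the pattern. Taking $n=1$ shows that, for $m\ge3$ distinct eigenvalues, $m-2$ sweeps are needed to gain a factor of 8, whereas $m$ sweeps give the exact solution. Taking $n$ proportional to $m$ makes the condition number polynomial.

**Corollary 3.3.** *Suppose that failures are independent. Let $\eta\in(0,\frac12)$, $\delta\in(0,1)$ and $m\ge2/\eta$, and suppose that*

$$
K=\Big\lfloor(1-2\eta)\,\frac{m\log B}{\log(1/p)}\Big\rfloor\ge1 .
$$

*There is a random problem with at most $m$ distinct eigenvalues, dimension polynomial in $B,m,K,1/\delta$, and condition number at most $10^5(Km)^3(36B)^{2/\eta}$, with the following property. For every method satisfying Assumptions A, inequality (3) holds throughout rounds $0,\dots,K$ with probability at least $1-\delta-B^{-\eta m}$.*

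Together with Lemma 3.1, this determines the number of rounds needed for $m$ distinct eigenvalues. For fixed $p$ and $m,B\to\infty$, it is

$$
(1+o(1))\,m\,\frac{\log B}{\log(1/p)}.
$$

The hard problem has a part of low curvature and a part of high curvature. Progress on the first requires a polynomial in the local Hessians that is exponentially large on the second. Batch L-BFGS cancels this growth exactly, because the second part has few distinct eigenvalues. We show that with fewer than $r$ sweeps a fraction $(CB)^{-r/2}$ of it survives, for an absolute constant $C$, and that this is too much. A similar sensitivity underlies the delay of CG by rounding errors [13].

### 3.2 Few Large Eigenvalues

The eigenvalues in Theorem 3.2 have high multiplicity. We now show that a large number of large eigenvalues is essential. Let $q_{k,j}$ be the probability that $j\in S_k$, conditional on the earlier rounds.

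**Assumptions B.**

1. *There is $q>0$ such that $q_{k,j}\ge q$ for all $k$ and $j$.*
2. *Either $q_{k,j}$ does not depend on $j$, or the node-wise variant is used.*

The Hessian approximations are stable regardless of the size of the overlaps.

**Lemma 3.4.** *For every failure pattern, both variants of Algorithm 1 are well defined, and*

$$
\sigma I\preceq H_k^{-1}\preceq H_{k+1}^{-1}\preceq\nabla^2F .
$$

**Theorem 3.5.** *Suppose that Assumptions B hold, and let $\varepsilon\in(0,1)$ and $0\le t<d$.*

*(i) There is a random index $\tau$ such that $\|w_k-w^\star\|^2\le\varepsilon\|g\|^2/\sigma^2$ for all $k\ge\tau$, and*

$$
\mathbb E[\tau]\le\frac1q\Big[t+2\sqrt{\kappa_t}\,\log\frac e\varepsilon\Big].
$$

*(ii) The first index $\tau'$ with $F(w_{\tau'})-F^\star\le\varepsilon[F(0)-F^\star]$ satisfies*

$$
\mathbb E[\tau']\le\frac1q\Big[t+1+2\sqrt{\kappa_t}\,\log\frac{e(t+1)\kappa_t^2}{\varepsilon}\Big].
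$$

Under independent failures, each large eigenvalue thus costs $1/(1-p)$ rounds, whatever its size. This factor already appears when a single node holds all the data. The method knows neither $t$, $\kappa_t$ nor the failure probabilities. In the node-wise variant, nodes that fail more often than others cause no bias, so the redistribution of data suggested in [5] is not needed.

## 4 Conclusion

This paper determines when the speed of batch L-BFGS on quadratics requires waiting for failed nodes. Exploiting repeated eigenvalues requires one response from every node per distinct eigenvalue. A few large eigenvalues can instead be removed without waiting, by using the overlaps in the inner products of the quasi-Newton update. The lower bound does not cover methods that move or replicate data. The upper bound uses full memory and is limited to quadratics.

## References

1. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.
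2. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
3. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48, 1986.
4. G. Begunov and A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
5. A. S. Berahas, J. Nocedal and M. Takáč. A multi-batch L-BFGS method for machine learning. *NIPS*, 2016.
6. A. S. Berahas and M. Takáč. A robust multi-batch L-BFGS method for machine learning. arXiv:1707.08552.
7. M. Braverman, K. Efremenko, R. Gelles and B. Haeupler. Constant-rate coding for multiparty interactive communication is impossible. *STOC*, 2016.
8. R. H. Byrd, J. Nocedal and R. B. Schnabel. Representations of quasi-Newton matrices and their use in limited memory methods. *Math. Program.*, 63, 1994.
9. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
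10. E. Coleman and M. Sosonkina. Fault tolerance of accelerated asynchronous fixed-point iterations on flexible computing infrastructure. arXiv:2605.28426.
11. M. Dereziński, D. Needell, E. Rebrova and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.
12. O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 25, 2015.
13. A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113, 1989.
14. A. Griewank and Ph. L. Toint. Partitioned variable metric updates for large structured optimization problems. *Numer. Math.*, 39, 1982.
15. F. Haddadpour, Y. Yang, M. Chaudhari, V. R. Cadambe and P. Grover. Straggler-resilient and communication-efficient distributed iterative linear solver. arXiv:1806.06140.
16. V. Kalantzis, Y. Xi, L. Horesh and Y. Saad. Straggler-tolerant stationary iterative methods for linear systems. arXiv:2407.01098.
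17. A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. arXiv:math/0605767.
18. A. Mokhtari, M. Eisen and A. Ribeiro. IQN: an incremental quasi-Newton method with local superlinear convergence rate. *SIAM J. Optim.*, 28, 2018.
19. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. J. Nocedal. Updating quasi-Newton matrices with limited storage. *Math. Comp.*, 35, 1980.
21. S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 14, 2013.
22. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A Proofs and Technical Results

### A.1 Proof of Lemma 3.1

The sweep lengths are independent copies of $X=\max_j\lceil\log\omega_j/\log p\rceil$, where $\omega_1,\dots,\omega_B$ are independent and uniform on $(0,1)$. Let $\omega=\min_j\omega_j$. Then

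$$
X\le1+\frac{\log(1/\omega)}{\log(1/p)},\qquad \mathbb E\log\frac1\omega=\sum_{i=1}^B\frac1i\le1+\log B,
$$

which proves the first claim. Moreover, $\mathbb E[p^X]\le\mathbb E[\omega]<1/B$. The second claim is Markov's inequality applied to $p^{X_1+\dots+X_r}$. ∎

### A.2 Proof of Theorem 3.2 (Few Distinct Eigenvalues)

**The problem.** Set

$$
L=200n^3,\qquad\theta=80K^3L\,(36B)^{r/(2n)},
$$

$$
N=2n+(K+1)r,\qquad \nu=1+NB(K+1)+rB^2(K+1)^2 .
$$

Let $D$ be the smallest multiple of $B$ that is at least $18rB\nu^2/\delta$. We use three ingredients.

- $T$ is $L$ times the Laplacian of the path on $2n$ vertices. It is tridiagonal, $0\preceq T\preceq4LI$, and its kernel is spanned by the all-ones vector $\mathbf 1$. Its other eigenvalues are at least $4L\sin^2(\pi/4n)\ge L/n^2$.
- $J=\theta\,\mathrm{tridiag}(-1,3,-1)\in\mathbb R^{r\times r}$, so $\theta I\prec J\prec5\theta I$. Let $\mathcal X$ be the $K+1$ Chebyshev nodes of $[0,\theta]$. For $x\in\mathcal X$, let $a_{x,1},\dots,a_{x,r}$ be the columns of the lower bidiagonal Cholesky factor of $J-xI$. Thus $a_{x,l}$ is supported on coordinates $l$ and $l+1$.
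- For each *level* $l=1,\dots,r$, independently, choose a uniformly random decomposition of $\mathbb R^D$ into $B$ orthogonal subspaces of dimension $D/B$. Denote their projectors by $\Pi_{l,1},\dots,\Pi_{l,B}$.

Let $d=ND$ and identify $\mathbb R^d$ with the $N\times D$ matrices. Divide the rows of such a matrix $W$ into a block $W^\circ$ of $2n$ rows and blocks $W^x$, $x\in\mathcal X$, of $r$ rows. Define

$$
(A_jW)^\circ=1_{\{j=1\}}TW^\circ,\qquad (A_jW)^x=1_{\{j=1\}}\,xW^x+\sum_{l=1}^ra_{x,l}a_{x,l}^TW^x\,\Pi_{l,j}. \tag{4}
$$

Each $A_j$ is symmetric positive semidefinite. Their sum $A$ multiplies $W^\circ$ by $T$ and every $W^x$ by $J$. Hence $\mathcal H=I+A$ has at most $r+2n$ distinct eigenvalues. Its condition number is at most $1+5\theta$, which is within the stated bound.

Fix a unit vector $u\in\mathbb R^D$, and let

$$
b^\circ=\sqrt{2n}\,e_1u^T,\qquad b^x=(K+1)^{-1/2}e_1u^T .
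$$

Finally, draw an independent Haar orthogonal map $U$ of $\mathbb R^d$. The problem is

$$
\sigma=1,\qquad f_j(w)=\tfrac12w^TUA_jU^Tw-\tfrac1B(Ub)^Tw .
$$

We represent a trial point $w$ by $W=U^Tw$. With $W^\star=\mathcal H^{-1}b$, we have $F(w)-F^\star=\frac12\|W-W^\star\|_{\mathcal H}^2$.

The component of $\sqrt{2n}\,e_1$ in $\ker T$ is the unit vector $\mathbf 1/\sqrt{2n}$. The remaining component contributes at most $2n^3/L=0.01$ to $\|W^\star\|_{\mathcal H}^2$, and the blocks $b^x$ together contribute at most $1/\theta$. Therefore

$$
\|W^\star\|_{\mathcal H}^2\le1.02,\qquad (W^\star)^\circ=\big(\mathbf 1/\sqrt{2n}+\xi\big)u^T\quad\text{with }\|\xi\|\le0.1 . \tag{5}
$$

**Revealing the randomness.** Fix the pattern and the random seed of the method. We reveal the random objects only as they are needed, a standard device in query lower bounds [9, 22]. The map $U$ and each of the $r$ decompositions has its own sampler, with an independent source of randomness. A sampler answers each request from the conditional distribution given its earlier answers, and completes its object after round $K$. This does not change the joint distribution of the problem and the run.

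The sampler of $U$ is asked for $Ub$, for $U^Tw$ at each trial point, and for $UA_jW$ at each response. Suppose $U$ has been revealed on a subspace $\mathcal L$ and $w\notin U\mathcal L$. By rotational invariance, the component of $U^Tw$ orthogonal to $\mathcal L$ has a uniformly distributed direction. The sampler generates this direction by projecting a fresh standard Gaussian matrix, taken from a pool of $B(K+1)$ such matrices. Consequently, every trial point $W$ is a linear combination of $b$, the responses $A_jW'$ of earlier rounds, and the matrices in the pool. Let $\Xi_*\subseteq\mathbb R^D$ be the span of the rows of all matrices in the pool.

The *level-$l$ inputs* of a trial point $W$ are the vectors $(W^x)^Ta_{x,l}$, $x\in\mathcal X$. By (4), computing $A_jW$ requires only the vectors $\Pi_{l,j}v$ for these inputs $v$. The sampler of level $l$ reveals them for all $j$, whether or not node $j$ responds. Define

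$$
\begin{aligned}
\mathcal R_l(k)&=\operatorname{span}\{\Pi_{l,j}v:\ v\text{ is a level-}l\text{ input of a round }i\le k,\ 1\le j\le B\},\\
\mathcal O_l(k)&=\operatorname{span}\{\Pi_{l,j}v:\ v\text{ is a level-}l\text{ input of a round }i<k,\ j\in S_i\}.
\end{aligned}
$$

At any time, the revealed space $\mathcal R$ of level $l$ contains the inputs processed so far and is invariant under all $\Pi_{l,j}$. Conditionally on what has been revealed, the decomposition of $\mathcal R^\perp$ is uniform.

Suppose a new input has a component $v'\ne0$ orthogonal to $\mathcal R$. By rotational invariance, the vectors $\Pi_{l,j}v'$ span $v'$ together with a uniformly random $(B-1)$-dimensional subspace orthogonal to $\mathcal R$ and $v'$. The sampler generates this subspace by projecting fresh standard Gaussian vectors. There are at most $B(K+1)^2$ inputs, so a pool of $B^2(K+1)^2$ vectors suffices. If $\Xi_l$ denotes the span of this pool, then

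$$
\mathcal R_l(k)\subseteq\operatorname{span}\{\text{level-}l\text{ inputs of rounds }\le k\}+\Xi_l . \tag{6}
$$

**The form of the trial points.** For every trial point $W$ of round $k$, there are a polynomial $\pi$ of degree at most $k$ and vectors $c_{x,l}\in\mathcal O_l(k)$ such that

$$
W^\circ\equiv\pi(T)b^\circ,\qquad W^x\equiv\pi(x)b^x+\sum_{l=1}^ra_{x,l}c_{x,l}^T\quad(x\in\mathcal X). \tag{7}
$$

Here $\equiv$ denotes equality up to a matrix whose rows lie in $\Xi_*$.

To see this, note that the matrices of the form (7) make up a linear space. It increases with $k$ and contains $b$ and the Gaussian matrices. Suppose $W$ is a trial point of round $k$ of this form, and $j\in S_k$. By (4), $A_jW$ has the form (7) for $k+1$, with polynomial $y\mapsto1_{\{j=1\}}y\pi(y)$. The claim follows by induction.

The next lemma shows that $u$ cannot be carried accurately to the last level without $r$ sweeps.

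**Lemma A.1.** *With probability at least $1-\delta$,*

$$
\operatorname{dist}(u,\Xi_*)^2\ge\tfrac12,\qquad\operatorname{dist}\big(u,\mathcal O_r(K)+\Xi_*\big)^2\ge\tfrac12(4B)^{-r}.
$$

*Proof.* For $0\le l\le r$ let $\mathcal N_l=\Xi_*+\Xi_{l+1}+\dots+\Xi_r$. Its dimension is less than $\nu$. We first show, by induction on $k$, that

$$
\mathcal R_{l'}(k)\subseteq\mathcal O_l(k)+\mathcal N_l\qquad\text{for }1\le l<l'\le r. \tag{8}
$$

This is trivial for $k=-1$. Since $l'\ge2$, we have $e_1^Ta_{x,l'}=0$. By (7) and the supports of the Cholesky columns, the level-$l'$ inputs of round $k$ lie in $\Xi_*+\sum_{i\ge l}\mathcal O_i(k)$. For $i>l$ we have $\mathcal O_i(k)\subseteq\mathcal R_i(k-1)$, and the earlier level-$l'$ inputs lie in $\mathcal R_{l'}(k-1)$. The induction hypothesis and (6) now give (8).

Let $k_0=-1$, and let $k_l$ be the smaller of $K$ and the last round of sweep $l$. By hypothesis, $k_r=K$. For each $l$ there is a node $j_l$ that responds in no round $i$ with $k_{l-1}<i<k_l$. Define

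$$
\rho_0=\operatorname{dist}(u,\mathcal N_0),\qquad\rho_l=\operatorname{dist}\big(u,\mathcal O_l(k_l)+\mathcal N_l\big).
$$

The distribution of $\mathcal N_0$ is rotation invariant, so $\mathbb E[1-\rho_0^2]\le\nu/D$. Hence $\rho_0^2\ge\frac12$ except with probability $2\nu/D$.

Fix $l\ge1$ and put $\mathcal R=\mathcal R_l(k_{l-1})$. By (8), or because $\mathcal R=\{0\}$ when $l=1$,

$$
\operatorname{dist}(u,\mathcal R+\mathcal N_l)\ge\rho_{l-1}. \tag{9}
$$

Let $P$ be the projector onto $\mathcal R^\perp$ and let $Q=\Pi_{l,j_l}P=P\,\Pi_{l,j_l}$. Then $Q$ annihilates $\mathcal O_l(k_l)$. Indeed, the vectors contributed by node $j_l$ lie in $\mathcal R$, and those contributed by the other nodes lie in $\ker\Pi_{l,j_l}$. Thus

$$
\rho_l\ge\min_{\zeta\in\mathcal N_l}\|QP(u-\zeta)\|. \tag{10}
$$

Condition on the entire sources of all the other samplers. The requests made to level $l$ are then deterministic functions of its earlier answers. Condition also on these answers through round $k_{l-1}$. Now $\mathcal R$ and $\mathcal Y=P\operatorname{span}(u,\mathcal N_l)$ are fixed, and $\dim\mathcal Y\le\nu$. The projector $Q$ is uniformly distributed in $\mathcal R^\perp$, with rank

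$$
R\ge D/B-B(K+1)^2\ge D/(2B).
$$

Let $D'=\dim\mathcal R^\perp$ and $\mu=R/D'\ge1/(2B)$. In any fixed orthonormal basis of $\mathcal R^\perp$, every entry of $Q-\mu I$ has second moment at most $2\mu/D'$. For diagonal entries, this follows from the variance $2\mu(1-\mu)/(D'+2)$ of the beta distribution. For the others, it follows from symmetry and the identity $\sum_iQ_{1i}^2=Q_{11}$.

Apply Markov's inequality to the squared Frobenius norm of the compression of $Q-\mu I$ to $\mathcal Y$. Except with probability $8\nu^2/R\le16B\nu^2/D$, that norm is at most $\mu/2$. In that case $\|Qy\|^2\ge\|y\|^2/(4B)$ for all $y\in\mathcal Y$, and (9) and (10) give $\rho_l^2\ge\rho_{l-1}^2/(4B)$.

The total probability of the exceptional events is at most $(2\nu+16rB\nu^2)/D\le\delta$. Since $\Xi_*=\mathcal N_r\subseteq\mathcal N_0$, the lemma follows. ∎

**Completing the proof.** Assume that the conclusions of Lemma A.1 hold and that some trial point $W$ violates (3). Then

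$$
\|W-W^\star\|_{\mathcal H}^2\le1.02/8<0.13 . \tag{11}
$$

By (5), $\|W\|_{\mathcal H}\le\sqrt2$, and hence $\|W^x\|_F\le\sqrt{2/\theta}$ for every $x$. Let $\pi$ be the polynomial in (7).

We first bound $\pi$ on $\mathcal X$. Given $x$, define $h\in\mathbb R^r$ by

$$
h_0=0,\qquad h_1=1,\qquad h_{l+1}=(3-x/\theta)h_l-h_{l-1}.
$$

By induction $h_l\le h_{l+1}\le3h_l$ for $l\ge1$, so $\|h\|\le3^r$. The vector $(J-xI)h$ is a multiple of $e_r$. Since the Cholesky factor is invertible and lower triangular, it follows that $h^Ta_{x,l}=0$ for $l<r$.

By Lemma A.1, there is a unit vector $z\perp\mathcal O_r(K)+\Xi_*$ with $u^Tz\ge2^{-1/2}(4B)^{-r/2}$. Equation (7) gives $h^TW^xz=\pi(x)(K+1)^{-1/2}u^Tz$. Therefore

$$
|\pi(x)|\le\Lambda:=2(36B)^{r/2}\sqrt{(K+1)/\theta}\qquad(x\in\mathcal X).
$$

Next we bound the coefficients of $\pi(y)=\sum_i\pi_iy^i$. Expand $\pi$ in the Chebyshev polynomials $C_a(2y/\theta-1)$, $0\le a\le K$. By discrete orthogonality on $\mathcal X$, every coefficient of this expansion has magnitude at most $2\Lambda$. We also have

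$$
|C_a^{(i)}(-1)|=\prod_{0\le v<i}\frac{|a^2-v^2|}{2v+1}\le K^{2i},
$$

and hence $|\pi_i|\le2(K+1)\Lambda(2K^2/\theta)^i$.

For $i<n$, the vector $T^ie_1$ vanishes on the last $n$ coordinates. On these coordinates, $\sqrt{2n}\,\pi(T)e_1$ therefore has norm at most

$$
\sqrt{2n}\sum_{i\ge n}|\pi_i|(4L)^i\le4\sqrt{2n}\,(K+1)\Lambda\Big(\frac{8K^2L}\theta\Big)^n=\frac{8\sqrt{2n}\,(K+1)^{3/2}}{\sqrt\theta\,(10K)^n}<0.03,
$$

where we used $\theta\ge16000K^3n^3$. On the same coordinates, $\mathbf 1/\sqrt{2n}+\xi$ has norm at least $2^{-1/2}-0.1$.

Multiply $(W-W^\star)^\circ$ on the right by the projector onto $\Xi_*^\perp$. By (5), (7) and Lemma A.1,

$$
\|W-W^\star\|_{\mathcal H}^2\ge\|(W-W^\star)^\circ\|_F^2\ge\tfrac12\big(2^{-1/2}-0.13\big)^2>0.16 .
$$

This contradicts (11). ∎

### A.3 Proof of Corollary 3.3

Apply Theorem 3.2 with $n=\lfloor\eta m/2\rfloor$ and $r=m-2n$. Then $n\ge\eta m/4$, so $r/(2n)\le2/\eta$. Also $r\ge(1-\eta)m$. By Lemma 3.1, the probability of completing $r$ sweeps in $K$ rounds is at most $p^{-K}B^{-r}\le B^{-\eta m}$. Conditioning on the pattern gives the result. ∎

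### A.4 Proof of Lemma 3.4

The notation from here on is independent of Appendix A.2. We work with the dual problem, as in [21]. Let $Z\in\mathbb R^{Bd\times d}$ stack the matrices $A_j^{1/2}$, and let $E_j$ project onto block $j$. Set

$$
M=I+ZZ^T/\sigma,\qquad z^\star=Zw^\star .
$$

Then $Z^TZ=A$ and $Mz^\star=-Zg/\sigma$.

Let $v_i\in\mathbb R^{Bd}$ have blocks $A_j^{1/2}s_i^j$ for $j\in S_i$, and zeros elsewhere. In the node-wise variant, each of these blocks gives a separate vector. Let $V$ collect the vectors stored before round $k$, let $\mathcal V_k$ be their span, and let $P_k$ be the projector onto $\mathcal V_k$. By (2),

$$
Y=Z^TV,\qquad\Gamma=V^TV .
$$

Suppose inductively that $V$ has independent columns. Step 1 solves $V^TMVc=V^TMz^\star$. Hence $z_k=Vc$ is the point of $\mathcal V_k$ nearest to $z^\star$ in the $M$-norm, and

$$
w_k-w^\star=Z^T(z^\star-z_k)/\sigma,\qquad r_k:=M(z^\star-z_k)=Zw_k-z_k\perp\mathcal V_k . \tag{12}
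$$

By Step 2, block $j$ of $r_k$ is $A_j^{1/2}s_k^j$, so $v_k=\sum_{j\in S_k}E_jr_k$. Since $r_k^Tv_k=\|v_k\|^2$, a nonzero $v_k$ lies outside $\mathcal V_k$. In the node-wise variant, $\mathcal V_k$ is invariant under each $E_j$, so the new vectors $E_jr_k$ are orthogonal to $\mathcal V_k$ and to one another. In both cases the columns remain independent.

Finally, $H_k^{-1}=\sigma I+Z^TP_kZ$ and $0\preceq P_k\preceq P_{k+1}\preceq I$. ∎

### A.5 Proof of Theorem 3.5 (Few Large Eigenvalues)

Let $\ell=\kappa_t$. Then $M\succeq I$, and at most $t$ eigenvalues of $M$ exceed $\ell$. Write $\mathbb E_k$ for expectation conditional on the rounds before $k$. If $r_k=0$ the problem is solved, so assume $r_k\ne0$.

**The effect of one round.** By Assumptions B, the vector $v=\sum_{j\in S_k}(q/q_{k,j})E_jr_k$ lies in $\mathcal V_{k+1}$. It satisfies $\mathbb E_kv=qr_k$ and $\mathbb E_k\|v\|^2\le q\|r_k\|^2$.

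For any $x$ determined before round $k$ and any scalar $\alpha$, we have $\|P_{k+1}x\|^2\ge2\alpha x^Tv-\alpha^2\|v\|^2$. Choosing $\alpha=x^Tr_k/\|r_k\|^2$ gives

$$
\mathbb E_k\|P_{k+1}x\|^2\ge q\,(x^Tr_k)^2/\|r_k\|^2 . \tag{13}
$$

**Counting large eigenvalues.** Let $P_k^\perp=I-P_k$. Let $G_k$ be the positive part of the symmetric matrix $P_k^\perp(I-\ell M^{-1})P_k^\perp$, and define

$$
\Psi_k=\operatorname{tr}G_k,\qquad\chi_k=r_k^TG_kr_k/\|r_k\|^2\in[0,1].
$$

Then $\Psi_0\le t$. Since $P_{k+1}^\perp(I-\ell M^{-1})P_{k+1}^\perp\preceq P_{k+1}^\perp G_kP_{k+1}^\perp$, monotonicity of eigenvalues gives $\Psi_{k+1}\le\Psi_k-\operatorname{tr}(P_{k+1}G_k)$. Applying (13) to the eigenvectors of $G_k$, we obtain

$$
\mathbb E_k[\Psi_k-\Psi_{k+1}]\ge q\chi_k . \tag{14}
$$

**Reducing the error.** We balance progress in two norms, in the spirit of the analysis of conjugate gradients in [19]. Let $\hat M=(M^{-1}+\ell^{-1}I)^{-1}$, so that $\hat M\preceq M$ and $\hat M\preceq\ell I$. Let $\epsilon_k$, $\delta_k$ and $\hat\epsilon_k$ be the squared distances from $z^\star$ to $\mathcal V_k$ in the norms of $M$, $I$ and $\hat M$, respectively. They are nonincreasing, and

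$$
\Phi_k:=\delta_k+\hat\epsilon_k\le2\epsilon_k .
$$

Let $C$ be the compression of $M^{-1}$ to $\mathcal V_k^\perp$, and let $u=P_k^\perp z^\star$. By (12), $u=Cr_k$ and $\epsilon_k=u^Tr_k$. With scalar functions applied to $C$ spectrally, the definition of $\chi_k$ gives

$$
(1-\chi_k)\|r_k\|^2=r_k^T\min(\ell C,1)\,r_k\le\ell\epsilon_k . \tag{15}
$$

Since $\delta_k-\delta_{k+1}=\|P_{k+1}u\|^2$, inequality (13) yields

$$
\mathbb E_k[\delta_k-\delta_{k+1}]\ge q\epsilon_k^2/\|r_k\|^2 . \tag{16}
$$

Let $\hat z\in\mathcal V_k$ attain $\hat\epsilon_k$, and let $\hat r=\hat M(z^\star-\hat z)$, which is orthogonal to $\mathcal V_k$. Then $u=P_k^\perp\hat M^{-1}\hat r=(C+\ell^{-1}I)\hat r$. Using $y/(1+y)\ge\frac12\min(y,1)$ and (15),

$$
\hat r^Tr_k=r_k^T\ell C(I+\ell C)^{-1}r_k\ge\tfrac12(1-\chi_k)\|r_k\|^2 .
$$

Because $\hat M\preceq\ell I$, the point $\hat z+P_{k+1}\hat r/\ell\in\mathcal V_{k+1}$ shows that $\hat\epsilon_k-\hat\epsilon_{k+1}\ge\|P_{k+1}\hat r\|^2/\ell$. Combining this with (13), (16) and the arithmetic–geometric mean inequality,

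$$
\mathbb E_k[\Phi_k-\Phi_{k+1}]\ge q\Big[\frac{\epsilon_k^2}{\|r_k\|^2}+\frac{(1-\chi_k)^2\|r_k\|^2}{4\ell}\Big]\ge\frac{q(1-\chi_k)\epsilon_k}{\sqrt\ell}. \tag{17}
$$

For $a>0$ define $\varphi_a(y)=\int_0^ydx/\max(x/2,a)$. This function is increasing and concave, and it equals $2\log(ey/(2a))$ for $y\ge2a$. If $\epsilon_k\ge a$, then $\varphi_a'(\Phi_k)\ge1/\epsilon_k$. Concavity and (17) then give

$$
\sqrt\ell\;\mathbb E_k[\varphi_a(\Phi_k)-\varphi_a(\Phi_{k+1})]\ge q(1-\chi_k). \tag{18}
$$

**Proof of (i).** Let $a=\varepsilon\epsilon_0$, and let $\tau$ be the first index with $\epsilon_\tau\le a$. By (14) and (18), the nonnegative quantity $\Psi_k+\sqrt\ell\,\varphi_a(\Phi_k)$ decreases by at least $q$ in conditional expectation in every round before $\tau$. Summing over the rounds,

$$
q\,\mathbb E[\tau]\le t+\sqrt\ell\,\varphi_a(2\epsilon_0)=t+2\sqrt\ell\log(e/\varepsilon).
$$

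By (12), $\sigma\|w_k-w^\star\|^2\le\epsilon_k$. Also $\epsilon_0=g^TA(\sigma I+A)^{-1}g/\sigma\le\|g\|^2/\sigma$. Since $\epsilon_k$ is nonincreasing, (i) follows.

**Proof of (ii).** Let $\Delta=2[F(0)-F^\star]$. Then $\|z^\star\|^2\le\Delta$, so $\Phi_0\le2\ell\Delta$. By (12),

$$
2[F(w_k)-F^\star]=(z^\star-z_k)^T(M-I)M(z^\star-z_k)\le\|r_k\|^2 .
$$

Thus $\|r_k\|^2>\varepsilon\Delta$ for $k<\tau'$. Put $a=\varepsilon\Delta/((t+1)\ell)$ and

$$
\Omega_k=\frac{t+1}{t}\Psi_k+\sqrt\ell\,\varphi_a(\Phi_k).
$$

When $t=0$ we have $\chi_k=0$, and the first term is omitted.

Let $k<\tau'$. If $1-\chi_k\ge1/(t+1)$, then $\epsilon_k\ge a$ by (15), and both (14) and (18) apply. Otherwise $\chi_k>t/(t+1)$, and we use (14) and the monotonicity of $\Phi_k$. In both cases $\mathbb E_k[\Omega_k-\Omega_{k+1}]\ge q$. Hence

$$
q\,\mathbb E[\tau']\le\Omega_0\le t+1+2\sqrt\ell\,\log\frac{e(t+1)\ell^2}{\varepsilon}. \qquad∎
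$$
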